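# Topographic Mapping of Dissimilarity Data with Few Negative Eigenvalues

Claude

*Autonomous unpublished manuscript*

## Abstract

Relational k-means, neural gas and self-organizing maps cluster data which are known only through pairwise dissimilarities. On non-Euclidean data they are heuristics, and they need not converge. In this contribution, we determine how the difficulty of the underlying optimization problem depends on the number $q$ of negative eigenvalues of the pseudo-Euclidean embedding. For arbitrary nonnegative dissimilarities and $k$ prototypes, the dual cost functions of all three methods can be minimized within a factor $1+\epsilon$ in deterministic time $(N/\epsilon)^{O(k(q+1)/\epsilon)}$, where $N$ is the input length. No triangle inequality is assumed. The size of the negative eigenvalues and the number of positive ones are unrestricted. Under the exponential time hypothesis, an exponent of order $kq$ is necessary for every constant approximation factor. If $k$ is part of the input, a single negative eigenvalue already makes a polynomial approximation factor NP-hard. The algorithm rests on a general result: a quadratic form with nonnegative entries and a bounded number of positive eigenvalues can be minimized within $1+\epsilon$ over any polyhedron in the nonnegative orthant.

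**Keywords:** Relational clustering, neural gas, pseudo-Euclidean space, approximation schemes, quadratic programming

## 1 Introduction

Many data sets come as a matrix of pairwise dissimilarities. Relational k-means [12] and deterministic annealing [13, 8] cluster such data by minimizing the dissimilarities within each cluster, normalized by its size. Hammer and Hasenfuss [11] extended the relational approach to topographic maps and identified these methods as batch clustering in pseudo-Euclidean space. They showed that negative directions of this space can turn cluster means into saddle points and can make the algorithms cycle. Pointing to the hardness of nonconvex quadratic programming [21], they kept the batch scheme as a heuristic. This leaves open for which non-Euclidean data the cost can be optimized with a guarantee.

The two extremes are understood. For Euclidean data and a fixed number $k$ of clusters there are approximation schemes [15], even in linear time [17], and a constant factor is achievable for all $k$ [16]. For unrestricted dissimilarities, deciding whether three clusters of cost zero exist is graph coloring, so every finite factor is NP-hard. A constant shift $d_0$ of the off-diagonal entries makes any data set Euclidean and preserves the optimal partition [25]. It does not preserve approximation factors, because it adds $(m-k)d_0/4$ to the cost of every partition of $m$ points into $k$ nonempty clusters. Schemes for the related min-sum cost exist for metric data [7] and rely on the triangle inequality.

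Spectral assumptions have been used for graphs. The closest work is that of Guruswami and Sinop [9], who combine semidefinite hierarchies with column selection. Their bound for minimum uncut implies an approximation scheme for two clusters, without normalization by size, when the embedding has few negative eigenvalues. For general constraint satisfaction, which includes three or more clusters, the guarantees in [1] are additive. In quadratic programming, there are schemes for objectives with few concave directions, with error measured against the range of the objective [27, 4], and for classes of low rank objectives [20]. The forms considered here have few convex directions and arbitrary rank, and we ask for error relative to the optimum.

We show that the number $q$ of negative eigenvalues governs the complexity of the problem. For fixed $k$ and $q$, relational k-means, neural gas (NG) and the self-organizing map (SOM) admit a polynomial time approximation scheme, with exponent $O(k(q+1)/\epsilon)$. Conversely, the exponential time hypothesis forces an exponent $\Omega(kq)$ for k-means, for all $q\ge1$ and $k\ge12$. In particular, the linear time scheme for Euclidean data has no counterpart for $q=1$. The factor $k$ can be removed from the exponent if the number of clusters may grow by a logarithmic factor, and this factor is necessary as well.

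We first recall the cost functions. Then we prove a Nyström approximation with relative error for indefinite nonnegative matrices and use it to reduce quadratic to linear programming. The clustering algorithms follow, and we conclude with the lower bounds.

## 2 Relational Topographic Maps

Throughout, $D=(d_{jl})$ is a rational symmetric $m\times m$ matrix with nonnegative entries and zero diagonal. Its *negative index* $q$ is the number of negative eigenvalues of $-\frac12JDJ$, where $J=I-\frac1m\vec1\vec1^{\,t}$. This is the number of negative directions of the pseudo-Euclidean embedding [23]. Equivalently, $q$ is the largest dimension of a subspace of $\{v:\sum_jv_j=0\}$ on which $v^tDv$ is positive definite. Hence $D$ has at most $q+1$ positive eigenvalues.

Squared Euclidean distances have $q=0$. Points in a hyperbolic space of any dimension with $d_{jl}=\cosh(\mathrm{dist}(x^j,x^l))-1$ have $q\le1$, by the hyperboloid model. Such data can violate the triangle inequality by arbitrarily large factors.

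For $v\in\mathbb R^m_{\ge0}$ we write $|v|=\sum_jv_j$ and
$$\mathrm{cost}(v)=\frac{v^tDv}{4|v|},\qquad \mathrm{cost}(0)=0 .$$
Let $H\subset\mathbb Q^k_{\ge0}$ be a finite nonempty set of *profiles*. An *assignment* is a $k\times m$ matrix $a$ whose columns belong to $H$. With $a_i$ denoting row $i$, its cost is
$$E(a)=\sum_{i=1}^k\mathrm{cost}(a_i).$$
We denote the minimum by $\mathrm{OPT}$. The dual cost functions of [11] are special cases:

- For k-means, $H$ consists of the unit vectors.
- For NG, $H$ consists of the permutations of $(h_\lambda(0),\dots,h_\lambda(k-1))$, where $h_\lambda(t)=\exp(-t/\lambda)$.
- For SOM, $H$ consists of the columns of the neighborhood matrix of the lattice.

Irrational profile entries can be rounded with relative error $\epsilon$, which changes every cost by a factor $1\pm O(\epsilon)$. The supervised variants of [11] are covered too, since adding squared Euclidean label distances does not increase $q$.

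We write $N$ for the binary length of the input, including $H$. We assume that $1/\epsilon$ is a positive integer. The constants in all exponents are absolute.

## 3 Nonnegative Quadratic Forms

In this section, $W$ is a rational symmetric $n\times n$ matrix with nonnegative entries and at most $R\ge1$ positive eigenvalues. For clustering we will take $W=D$ and $R=q+1$.

### 3.1 Nyström Approximation

Symmetric Gaussian elimination yields, in polynomial time [3], a decomposition
$$W=M-K$$
with rational positive semidefinite matrices $M,K$ and $\operatorname{rank}M\le R$. We fix it, and we write $K$ as the Gram matrix of Euclidean vectors $b_1,\dots,b_n$.

For an index set $S$, let $K_S$ be the Gram matrix of the projections of these vectors onto $\mathrm{span}\{b_l:l\in S\}$. This is the Nyström approximation of $K$ (see e.g. [2]). It is rational and computable in polynomial time. Let $e_j$ be the component of $b_j$ orthogonal to that span, let $r_j=\|e_j\|$, and put $W_S=M-K_S$. Then $W_S-W$ is the Gram matrix of the $e_j$. Therefore $\operatorname{rank}W_S\le R+|S|$, and
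$$x^tW_Sx=x^tWx+\Big\|\sum_jx_je_j\Big\|^2,\qquad |(W_S)_{jl}|\le W_{jl}+r_jr_l. \tag{1}$$

Both $x^tMx$ and $x^tKx$ can be arbitrarily large compared with their difference, so a small relative error for $K$ is not sufficient. We will see that this cancellation is confined to $R$ dimensions, which can be removed by column selection. We use the following result [10, Theorem 1.1]. For every real matrix $B$ and integers $c\ge R\ge1$, there are at most $c$ columns such that the orthogonal projection $P$ onto their span satisfies
$$\|B-PB\|_F^2\le\frac{c+1}{c+1-R}\cdot\min_{\operatorname{rank}B'\le R}\|B-B'\|_F^2. \tag{2}$$

**Theorem 1** *For every $x\in\mathbb R^n_{\ge0}$ and every integer $s\ge1$ there is a set $S$ with $|S|<2R+s$ such that*
$$(r^tx)^2\le2R\cdot x^tWx\qquad\text{and}\qquad x^tW_Sx\le\Big(1+\frac{2R}s\Big)\,x^tWx .$$

**Proof:** For $\tau>0$ define the positive vectors $x'=x+\tau\vec1$ and $\delta=Wx'+\tau\vec1$. Put $\omega_j=x'_j/\delta_j$, $\Omega=\mathrm{diag}(\sqrt{\omega_j})$ and $A=\Omega W\Omega$.

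The matrix $A$ is similar to $\mathrm{diag}(\delta)^{-1}W\,\mathrm{diag}(x')$, which is nonnegative with row sums below $1$. Thus its eigenvalues are at most $1$. By Sylvester's law of inertia, at most $R$ of them are positive. Since $\operatorname{tr}A\ge0$, the absolute values of the negative eigenvalues sum to at most $R$.

Let $B$ have the columns $\sqrt{\omega_j}\,b_j$, so that $B^tB=\Omega M\Omega-A$. Let $\Pi$ be the orthogonal projection onto the kernel of $\Omega M\Omega$. Then $B-B\Pi$ has rank at most $R$, and
$$\|B\Pi\|_F^2=-\operatorname{tr}(\Pi A\Pi)\le R .$$
By (2) with $c=2R-1$, there is a set $S_0$ of at most $2R-1$ indices whose residuals satisfy $\sum_j\omega_jr_j^2\le2R$. The Cauchy–Schwarz inequality gives
$$(r^tx')^2\le\Big(\sum_j\omega_jr_j^2\Big)\Big(\sum_jx'_j\delta_j\Big)\le2R\sum_jx'_j\delta_j .$$
The same set $S_0$ occurs along some sequence $\tau\to0$. For this set we obtain $(r^tx)^2\le2R\cdot x^tWx$.

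We enlarge $S_0$ by Maurey's sampling argument [24]. Let $e_j,r_j$ refer to $S_0$, and put $Z=r^tx$ and $e=\sum_jx_je_j$. If $Z=0$, then $e=0$ and $S=S_0$ suffices. Otherwise draw $s$ indices independently, choosing $j$ with probability $x_jr_j/Z$. The random vector $Ze_j/r_j$ has mean $e$ and norm $Z$. Hence, for some outcome, the average of the $s$ vectors has squared distance at most $Z^2/s$ from $e$.

Let $S$ consist of $S_0$ and these indices. The average and $\sum_jx_jb_j-e$ both lie in $\mathrm{span}\{b_l:l\in S\}$. So the error term in (1) for $S$ is at most $Z^2/s$, which gives the second claim. Enlarging the set does not increase any $r_j$, so the first claim is preserved. □

### 3.2 Reduction to Linear Programming

The matrices $W_S$ have low rank, but they are still indefinite. We now cover the orthant by polyhedra on which the form is bounded explicitly. For $\bar y\ge0$ and $0<\eta\le1$, define the *cell*
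$$C=\{z\ge0\;:\;W_Sz=W_Sy\ \text{ for some $y$ with }\ \bar y\le y\le(1+\eta)\bar y\}$$
and its *label*
$$\ell(C)=\bar y^tW_S\bar y+3\eta\cdot\bar y^t|W_S|\bar y ,$$
where $|W_S|$ is the matrix of absolute values of the entries.

**Theorem 2** *Let $L$ be at least the encoding length of $W$. In time $(L/\epsilon)^{O(R/\epsilon)}$ one can compute a list of cells, each with $\operatorname{rank}W_S=O(R/\epsilon)$, such that:*

*(a) $z^tWz\le\ell(C)$ for every cell $C$ and every $z\in C$;*

*(b) every rational $x\ge0$ of encoding length at most $L$ lies in a cell $C$ of the list with $\ell(C)\le(1+\epsilon)\,x^tWx$.*

**Proof:** If $\bar y\le y\le(1+\eta)\bar y$, then $0\le y_jy_l-\bar y_j\bar y_l\le3\eta\,\bar y_j\bar y_l$. Therefore
$$|y^tW_Sy-\bar y^tW_S\bar y|\le3\eta\cdot\bar y^t|W_S|\bar y. \tag{3}$$
By symmetry, $W_Sz=W_Sy$ implies $z^tW_Sz=y^tW_Sy$. Together with (1) and (3), this proves (a).

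For (b), write $Q=x^tWx$ and $\eta=\epsilon/(42R)$. Take $S$ from Theorem 1 with $s=4R/\epsilon$. The polyhedron $\{y\ge0:W_Sy=W_Sx\}$ contains $x$, and the nonnegative linear function $r^ty$ attains its minimum on it at a vertex $y$. Using both parts of (1), we find
$$y^t|W_S|y\;\le\;y^tWy+(r^ty)^2\;\le\;y^tW_Sy+(r^ty)^2\;\le\;x^tW_Sx+(r^tx)^2\;\le\;\Big(\frac32+2R\Big)Q .$$
Obtain $\bar y$ by rounding the nonzero entries of $y$ down to powers of $1+\eta$. The resulting cell contains $x$. By (3),
$$\ell(C)\le y^tW_Sy+6\eta\cdot y^t|W_S|y\le\Big(1+\frac\epsilon2\Big)Q+21R\eta\, Q=(1+\epsilon)Q .$$

It remains to list all cells which can arise. As a vertex, $y$ has at most $\operatorname{rank}W_S=O(R/\epsilon)$ nonzero entries. By Cramer's rule they lie in $[2^{-\beta},2^\beta]$, where $\beta$ is a fixed polynomial in $L$. Each nonzero entry of $\bar y$ thus takes one of $O(\beta/\eta)$ values, of encoding length polynomial in $L/\epsilon$. We enumerate $S$, the support of $\bar y$, and these values. □

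A first consequence is independent of clustering.

**Theorem 3** *Let $P\subseteq\mathbb R^n_{\ge0}$ be a nonempty polyhedron given by rational inequalities, and let $N$ be the encoding length of $W$ and $P$. In time $(N/\epsilon)^{O(R/\epsilon)}$ one can find $z\in P$ with $z^tWz\le(1+\epsilon)\min_{x\in P}x^tWx$.*

**Proof:** A rational quadratic program which is bounded below has an optimal solution of polynomial encoding length [26]. Apply Theorem 2 with such a bound $L$. By linear programming, find a cell of smallest label which meets $P$, and return a point of the intersection. □

## 4 Approximate Topographic Mapping

Linear programming over cells produces soft assignments. Rounding them changes the cluster sizes in the denominators of $E$, and these sizes can be very small. The following elementary bound controls the effect.

**Theorem 4** *Let $Y=b+\sum_lZ_l$, where the $Z_l\in[0,u]$ are independent and $b>u$ is constant. Then $\mathbb E[1/Y]\le1/(\mathbb EY-u)$.*

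**Proof:** We have $0<Y-u\le Y-Z_l\le Y$, and $Y-Z_l$ is independent of $Z_l$. Hence
$$1=\mathbb E\,\frac{b-u+\sum_lZ_l}{Y-u}\;\ge\;(b-u)\,\mathbb E\frac1Y+\sum_l\mathbb EZ_l\cdot\mathbb E\frac1{Y-Z_l}\;\ge\;(\mathbb EY-u)\,\mathbb E\frac1Y .\qquad\square$$

### 4.1 A Fixed Number of Prototypes

For every prototype, Algorithm 1 guesses a cell, the total weight assigned to it, and the $s=3/\epsilon+3$ points of largest weight. The guessed total $\mu_i$ is either $0$ or a power of $1+\epsilon$ between $2^{-O(N)}$ and $2^{O(N)}$. If $m<s$, we try all assignments instead.

---

**Algorithm 1: Approximate Topographic Mapping**

**input** dissimilarities $D$, profiles $H$, accuracy $\epsilon$;

**begin**

1. compute the cells of Theorem 2 for $W=D$ and $R=q+1$, with $L=N^{O(1)}$ large enough for all rows of assignments;
2. **for all** cells $C_1,\dots,C_k$, totals $\mu_1,\dots,\mu_k$, sets $G_1,\dots,G_k$ of $s$ points each, and profiles $h^j\in H$ for $j\in G=\bigcup_iG_i$ **do**
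   - set $u_i:=\min_{j\in G_i}h^j_i$;
   - set $H_j:=\{h^j\}$ for $j\in G$, and $H_j:=\{h\in H: h_i\le u_i\text{ for all }i\}$ otherwise;
   - find distributions $p_j$ on $H_j$ such that $\bar a_{ij}=\sum_hp_j(h)h_i$ satisfies $\bar a_i\in C_i$ and $|\bar a_i|\ge\mu_i$ for all $i$, and skip this guess if there are none;
   - replace $p$ by a vertex of the polytope of all such distributions with the same values of $|\bar a_i|$ and $W_{S_i}\bar a_i$, where $S_i$ is the index set of $C_i$;
   - evaluate all assignments whose column $j$ lies in the support of $p_j$ for every $j$;
3. **return** the best assignment found;

**end.**

---

The following is our main result.

**Theorem 5** *For every nonnegative dissimilarity matrix of negative index $q$ and every profile set $H\subset\mathbb Q^k_{\ge0}$, an assignment of cost at most $(1+\epsilon)\,\mathrm{OPT}$ can be computed deterministically in time*
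$$(N/\epsilon)^{O(k(q+1)/\epsilon)} .$$
*In particular, this holds for the dual cost functions of k-means, NG and SOM, for every neighborhood range.*

**Proof:** We show that Algorithm 1 achieves the factor $(1+\epsilon)^3$. Rescaling $\epsilon$ then gives the claim.

The number of guesses is within the stated bound, and each requires two linear programs. Membership of $\bar a_i\ge0$ in $C_i$ depends only on $W_{S_i}\bar a_i$. So the polytope in the vertex step is described by nonnegativity and by equations of rank at most $m+\rho$, where
$$\rho=k+\sum_i\operatorname{rank}W_{S_i}=O(k(q+1)/\epsilon).$$
A vertex has at most $m+\rho$ nonzero coordinates. Thus at most $\rho$ of the $p_j$ are supported on more than one profile, and at most $|H|^\rho$ assignments are evaluated per guess. This proves the time bound.

Let $a^*$ be optimal, and consider the following guess. The set $G_i$ indexes $s$ largest entries of $a_i^*$, and $h^j$ is column $j$ of $a^*$. The totals satisfy $\mu_i\le|a_i^*|\le(1+\epsilon)\mu_i$. The cell $C_i$ is the one given for $a_i^*$ by Theorem 2(b). Then $a^*$ is feasible for the linear program. For the computed $\bar a$ and $\mu_i>0$ we get
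$$\mathrm{cost}(\bar a_i)\le\frac{\ell(C_i)}{4\mu_i}\le(1+\epsilon)^2\,\mathrm{cost}(a_i^*).$$
If $\mu_i=0$, then $a^*_i=0$ and $u_i=0$, which forces $\bar a_i=0$. Hence $\sum_i\mathrm{cost}(\bar a_i)\le(1+\epsilon)^2\,\mathrm{OPT}$.

Now draw the columns of $a$ independently from the $p_j$, and fix $i$. If $u_i=0$, then $a_i=\bar a_i$. Otherwise fix $j\ne l$, and let $Y$ be the sum of the entries of $a_i$ with the indices in $\{j,l\}\setminus G$ omitted. Then $Y\le|a_i|$, and $Y,a_{ij},a_{il}$ are independent. The points of $G$ contribute a constant of at least $su_i$ to $Y$, and all other summands lie in $[0,u_i]$. Moreover, $\mathbb EY\ge|\bar a_i|-2u_i$ and $|\bar a_i|\ge su_i$. Theorem 4 yields
$$\mathbb E\,\frac{a_{ij}a_{il}}{|a_i|}\le\frac{\bar a_{ij}\bar a_{il}}{|\bar a_i|-3u_i}\le\frac s{s-3}\cdot\frac{\bar a_{ij}\bar a_{il}}{|\bar a_i|}=(1+\epsilon)\,\frac{\bar a_{ij}\bar a_{il}}{|\bar a_i|}.$$
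Since $D$ is nonnegative with zero diagonal, summation gives $\mathbb E\,\mathrm{cost}(a_i)\le(1+\epsilon)\,\mathrm{cost}(\bar a_i)$. So some outcome has cost at most $(1+\epsilon)^3\,\mathrm{OPT}$, and the algorithm evaluates every outcome. □

### 4.2 Many Prototypes

For the k-means cost, write $\mathrm{OPT}_k$ for the optimum with $k\le m$ clusters. The dependence of the exponent on $k$ can be traded for additional clusters, as Lin and Vitter [18] did for non-metric k-median.

**Theorem 6** *A randomized algorithm with running time $(N/\epsilon)^{O((q+1)/\epsilon)}$ finds, with probability at least $1/2$, a partition into $O(k\epsilon^{-2}\log(2m/\epsilon))$ clusters of cost at most $(1+\epsilon)\,\mathrm{OPT}_k$.*

**Proof:** Assume $\epsilon\le1/2$. For every pair $\gamma=(C,t)$ of a cell and a size $t\in\{1,\dots,m\}$, let $P_\gamma=\{v\in C:v\le\vec1,\ |v|=t\}$. Discard the pairs with $P_\gamma$ empty. Minimize $\sum_\gamma y_\gamma\,\ell(C)/(4t)$ subject to
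$$y_\gamma\ge0,\qquad z_\gamma\in y_\gamma P_\gamma,\qquad\sum_\gamma z_\gamma=\vec1,\qquad\sum_\gamma y_\gamma\le k .$$
This is a linear program after homogenizing the constraints of $P_\gamma$. Theorem 2(b), applied to the indicator vectors of the optimal clusters, shows that its value $V$ is at most $(1+\epsilon)\,\mathrm{OPT}_k$.

Let $T=\lceil3\epsilon^{-2}\ln(8m/\epsilon)\rceil$. Draw $kT$ independent vectors $v_i$, each equal to $z_\gamma/y_\gamma$ with probability $y_\gamma/k$ and to $0$ with the remaining probability. Each $c_j=\sum_iv_{ij}$ has mean $T$. By the Chernoff bound, all $c_j$ lie in $[(1-\epsilon)T,(1+\epsilon)T]$ except with probability $\epsilon/4$. By Markov's inequality, $\sum_i\mathrm{cost}(v_i)\le(1+\epsilon)TV$ with probability at least $\epsilon/2$. If both events occur, the soft assignment $\bar a_{ij}=v_{ij}/c_j$ has entries at most $1/2$, and
$$\sum_i\mathrm{cost}(\bar a_i)\le\frac{1+\epsilon}{(1-\epsilon)^2T}\sum_i\mathrm{cost}(v_i)\le\frac{(1+\epsilon)^2}{(1-\epsilon)^2}\,V .$$

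Assign each point $j$ independently to cluster $i$ with probability $\bar a_{ij}$. Given that two distinct points belong to cluster $i$, its size is $2+Z$, where $Z$ is a sum of independent indicators with $\mathbb EZ\ge|\bar a_i|-1$. Theorem 4 gives $\mathbb E[1/(2+Z)]\le1/|\bar a_i|$. Thus rounding does not increase the expected cost.

By Markov's inequality again, one trial has cost $(1+O(\epsilon))\,\mathrm{OPT}_k$ with probability at least $\epsilon^2/8$. We return the best of $O(\epsilon^{-2})$ trials and rescale $\epsilon$. □

## 5 Lower Bounds

The clustering lower bounds in this section refer to the k-means cost.

### One Negative Eigenvalue

A single negative direction suffices to encode set cover. Many copies of a set act as a cluster center, and one very large cluster absorbs the unused sets at almost no cost.

**Theorem 7** *Consider matrices with $q\le1$ and integer entries between $0$ and $m$, with $k$ part of the input. It is NP-hard to find a partition of cost at most $m^{1/12}\,\mathrm{OPT}_k$. For some constant $c>0$, this holds even if the partition may use $k+ck\ln m$ clusters.*

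**Proof:** Take a set cover instance of size $n\ge2$, so with at most $n$ elements and at most $n$ sets, in which every element is covered by some set. We create one point per element, $n^3$ *copies* of every set, and $n^{11}$ *sinks*. Thus $m\le2n^{11}$. The nonzero dissimilarities are the following.

| pair | dissimilarity |
|---|---|
| two different elements | $1$ |
| an element and a sink | $1$ |
| an element and a copy of a set not containing it | $1$ |
| copies of two different sets | $n^2$ |

*The index.* Let $v$ have coordinate sum zero. Let $\zeta$ be its restriction to the elements, and let $\xi$ contain, for each set, the sum of $v$ over its copies. Impose the single additional condition that $\xi$ has sum zero. If $\sigma$ is the sum of $\zeta$, then the sinks sum to $-\sigma$. With the $0/1$ matrix $F$ of non-incidences we find
$$v^tDv=-n^2\|\xi\|^2+2\xi^tF\zeta-\|\zeta\|^2-\sigma^2\le0,$$
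because the operator norm of $F$ is at most $n$. Hence $q\le1$.

*A cover by $k-1$ sets gives $\mathrm{OPT}_k\le1/(2n)$.* For each chosen set, form a cluster of its copies and the elements assigned to it. These clusters cost at most $n^2/(4n^3)$ in total. The sinks and all remaining copies form one more cluster, of cost at most $n^2(n^4)^2/(4n^{11})$.

*A partition into $k'$ clusters of cost below $1/8$ gives a cover by at most $k'-1$ sets.* This is trivial for $k'>n$, so let $k'\le n$. Consider a cluster of size $t\ge2$ which contains an element $x$. Fewer than $t/4$ of its points have dissimilarity $1$ to $x$, since otherwise the cost is at least $1/8$. So more than $3t/4-1\ge t/4$ of its points are copies of sets containing $x$.

If copies of two different sets were present, every copy would have a partner at dissimilarity $n^2$, and the cost would be at least $n^2/16>1/8$. Thus exactly one set is present, and it contains all elements of the cluster. A singleton cluster is also covered by one set. Finally, some cluster contains at least $n^{10}$ sinks. They form a majority of that cluster, so it contains no element. This gives the cover.

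For large $n$ we have $m^{1/12}/(2n)<1/8$. If the smallest cover has size $\kappa$, a partition as in the statement for $k=\kappa+1$ therefore yields a cover of size at most $\kappa(1+24c\ln n)$. We can try all values of $k$. Approximating set cover within $(1-\alpha)\ln n$ is NP-hard for every $\alpha>0$ [6], so the theorem follows for small $c$. □

### The Exponent $kq$

The exponential time hypothesis (ETH) states that, for some $\delta>0$, 3-SAT with $\nu$ variables cannot be decided in time $O(2^{\delta\nu})$ [14].

**Theorem 8** *Assume ETH. There is a constant $c>0$ such that, for all fixed $k\ge12$ and $q\ge1$ with $kq\ge1/c$, no algorithm with running time $O(N^{ckq})$ approximates $\mathrm{OPT}_k$ within the factor $m^{1/12}$ on matrices of negative index at most $q$.*

**Proof:** We reduce a formula $\varphi$ with $\nu$ variables to a clustering instance in time $2^{C\nu/(kq)}\mathrm{poly}(\nu)$, with an absolute constant $C$. An algorithm as in the statement then decides $\varphi$ in time $2^{cC\nu}\mathrm{poly}(\nu)$, which contradicts ETH for small $c$. We split the variables into groups, as in [22].

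For $q\le24$, use $k-1$ groups of nearly equal size. Take the groups and the clauses as elements. For every truth assignment of a group, take the set consisting of that group and the clauses which the assignment satisfies. A cover by $k-1$ sets exists if and only if $\varphi$ is satisfiable. The construction of Theorem 7 completes this case.

For $q\ge25$, put $\kappa=\lfloor k/12\rfloor$ and $\sigma=\lfloor(q-13)/12\rfloor$. Use $\kappa\sigma=\Omega(kq)$ groups $g=(u,w)$, with $1\le u\le\kappa$ and $1\le w\le\sigma$. After padding, number the truth assignments of each group by $0,\dots,n-1$, where $n=2^{\lceil\nu/(\kappa\sigma)\rceil}$.

*Threshold clauses.* For each group $g$ and each *layer* $l\in\{1,\dots,6\}$, introduce a variable $X_{l,g}\in\{0,\dots,n-1\}$. The clauses
$$X_{l,g}<t\ \vee\ X_{l',g}\ge t\qquad(l\ne l',\ 0\le t\le n)$$
force all layers to agree. Take a clause of $\varphi$ whose literals belong to the groups $g_1,g_2,g_3$. For all $t_1,t_2,t_3$ such that assignment $t_j$ of $g_j$ falsifies literal $j$, add the clause
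$$\bigvee_{j=1}^3\big(X_{2j-1,g_j}<t_j\ \vee\ X_{2j,g_j}\ge t_j+1\big).$$
The new system is satisfiable if and only if $\varphi$ is. Each of its clauses has at most one literal per layer.

*Points.* We call the cluster numbers $1,\dots,k$ colors, and we give $12\kappa$ of them the names $(l,u,+)$ and $(l,u,-)$. Every point has a list of at most six colors.

- For each color $i$ there is an *anchor* with list $\{i\}$.
- For each $X=X_{l,(u,w)}$ and $0\le t\le n$ there is a *threshold point* $(X,t)$. Its list contains $(l,u,+)$ if $t<n$, and $(l,u,-)$ if $t>0$.
- For each clause there is a *clause point*. Its list contains $(l,u,-)$ for each literal $X_{l,(u,w)}\ge t$, and $(l,u,+)$ for each literal $X_{l,(u,w)}<t$.

*Dissimilarities.* Let $\Lambda=m^3$. Anchor $i$ and any point $y$ have dissimilarity $\prod_{i'\in\mathrm{list}(y)}(i-i')^2$. A clause point and a threshold point $(X_{l,(u,w)},t')$ have dissimilarity

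- $\Lambda^{t-t'}$, if the clause contains a literal $X_{l,(u',w)}\ge t$ for some $u'$;
- $\Lambda^{t'-t}$, if the clause contains a literal $X_{l,(u',w)}<t$ for some $u'$.

All other entries are zero. The matrix can be written down in time $n^{O(1)}\mathrm{poly}(\nu)$, as required.

*The index.* Require $\sum_iv_i\,i^j=0$ for $0\le j\le12$, where the sum runs over the anchors. This cancels all terms of $v^tDv$ involving anchors, because their entries are polynomials of degree at most $12$ in $i$. For all $l,w$ and both signs, require also
$$\sum_{u,t'}v_{(X_{l,(u,w)},t')}\,\Lambda^{\pm t'}=0 .$$
This cancels the remaining terms. So the form vanishes on a subspace of codimension at most $13+12\sigma\le q$, and the negative index is at most $q$.

*Satisfiable formulas.* Given a solution, each anchor receives its own color, and $(X,t)$ receives the sign $+$ exactly if $X\ge t$. Each clause point receives the color of a true literal. Suppose this literal is $X\ge t$. A point of the same color at nonzero dissimilarity from the clause point is then of the form $(X,t')$ with $t'>X\ge t$, so the dissimilarity is at most $1/\Lambda$. The same holds for a literal $X<t$, where $t'\le X<t$. Hence $\mathrm{OPT}_k\le m/(4\Lambda)=1/(4m^2)$.

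*Unsatisfiable formulas.* Suppose a partition costs less than $1/(2m)$. Then no cluster contains a pair at dissimilarity $1$ or more. The anchors lie in different clusters, and we name the clusters after them. Every point then has a color from its list. Define
$$X=\min\{t:(X,t)\text{ has sign }-\}-1\in\{0,\dots,n-1\}.$$
If a clause point has the color of its literal $X\ge t$, then all $(X,t')$ with $t'\le t$ have sign $+$, so $X\ge t$. If it has the color of its literal $X<t$, then $(X,t)$ has sign $-$, so $X<t$. Thus all clauses are satisfied. For unsatisfiable $\varphi$ we conclude $\mathrm{OPT}_k\ge1/(2m)$, which gives a gap of $2m$. □

### The Dependence on the Accuracy

For the general problem of Theorem 3, the whole exponent $R/\epsilon$ is optimal. We use Gap-ETH [5, 19] in its bounded occurrence form. It asserts that there are $\gamma,\delta>0$ and $B$ with the following property. Among 3-CNF formulas with $\nu$ variables, each occurring in at most $B$ clauses, time $O(2^{\delta\nu})$ does not suffice to distinguish satisfiable formulas from those in which every assignment violates at least $\gamma\nu$ clauses.

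**Theorem 9** *Assume Gap-ETH. There is a constant $c>0$ such that, for all fixed $R\ge1$ and $\epsilon\le c$, the guarantee of Theorem 3 cannot be achieved in time $O(N^{cR/\epsilon})$.*

**Proof:** Let $s=\lfloor\gamma/(6B\epsilon)\rfloor$, which is at least $2$ for small $c$. Split the variables into $Rs$ groups of size at most $2\nu/(Rs)$. For each group $g$, let $z_g$ be a probability vector on its truth assignments. The polytope $P$ requires that the probabilities of the literals of each clause sum to at least $1$.

Arrange the groups in $R$ blocks of $s$ groups. Let $W$ have the entry $1$ between distinct coordinates of the same block, and $0$ elsewhere. Then $W$ has $R$ positive eigenvalues, and on $P$
$$z^tWz=Rs^2-\sum_g\|z_g\|^2 .$$
A satisfying assignment gives the value $Rs^2-Rs$.

Now assume that every assignment violates at least $\gamma\nu$ clauses, and let $z\in P$. Call a group *decided* if one of its truth assignments has probability above $2/3$, and select that assignment. A clause whose variables all lie in decided groups is satisfied, since otherwise each of its literals has probability below $1/3$. So at least $\gamma Rs/(2B)$ groups are undecided, and each of them has $\|z_g\|^2\le2/3$. Therefore
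$$z^tWz\ge Rs^2-Rs+\frac{\gamma Rs}{6B}\ge Rs^2-Rs+\epsilon Rs^2>(1+\epsilon)(Rs^2-Rs).$$
The construction takes time $2^{O(\epsilon\nu/R)}\mathrm{poly}(\nu)$. The assumed algorithm would thus distinguish the two cases in time $2^{O(c\nu)}\mathrm{poly}(\nu)$, a contradiction for small $c$. □

## 6 Discussion

The negative index is commonly reported as a descriptive measure of non-Euclideanity. We have seen that it also determines the worst case effort of relational clustering. For fixed accuracy, $q\ge1$ and $k\ge12$, the best possible running time for the k-means cost is $N^{\Theta(kq)}$ under ETH, and the upper bound holds equally for NG and SOM. Theorem 1 gives the structural reason: the cost of any cluster is determined, up to a factor $1+\epsilon$, by a model built from $q+1$ fixed directions and $O((q+1)/\epsilon)$ data points. This can be read as a rigorous counterpart of the sparse prototype approximation used in [11].

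The algorithms are of a theoretical nature. They enumerate many candidates, and several benchmark matrices of [11] have hundreds of negative eigenvalues. Nonnegativity of the dissimilarities is used throughout. Two questions remain open. The factor $1/\epsilon$ in the exponent is shown to be necessary for general polyhedra, but not for clustering itself. Further, $q$ counts every negative eigenvalue, however small, and it would be useful to extend the scheme to data which are only close to a matrix of small index.

## References

[1] B. Barak, P. Raghavendra, and D. Steurer (2011), Rounding semidefinite programming hierarchies via global correlation, *Proc. FOCS*.

[2] S. Belongie, C. Fowlkes, F. Chung, and J. Malik (2002), Spectral partitioning with indefinite kernels using the Nyström extension, *Proc. ECCV*.

[3] A. Del Pia (2022), An approximation algorithm for indefinite mixed integer quadratic programming, arXiv:2211.16442.

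[4] A. Del Pia (2026), Rational Jacobi rotations and the complexity of approximating mixed integer quadratic programming, arXiv:2607.29386.

[5] I. Dinur (2016), Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover, *ECCC* TR16-128.

[6] I. Dinur and D. Steurer (2014), Analytical approach to parallel repetition, *Proc. STOC*.

[7] W. Fernandez de la Vega, M. Karpinski, C. Kenyon, and Y. Rabani (2003), Approximation schemes for clustering problems, *Proc. STOC*.

[8] T. Graepel and K. Obermayer (1999), A stochastic self-organizing map for proximity data, *Neural Computation* 11:139-155.

[9] V. Guruswami and A.K. Sinop (2011), Lasserre hierarchy, higher eigenvalues, and approximation schemes for quadratic integer programming with PSD objectives, arXiv:1104.4746.

[10] V. Guruswami and A.K. Sinop (2012), Optimal column-based low-rank matrix reconstruction, *Proc. SODA*, arXiv:1104.1732.

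[11] B. Hammer and A. Hasenfuss (2010), *Topographic Mapping of Large Dissimilarity Data Sets*, Technical Report IfI-10-01, Clausthal University of Technology.

[12] R.J. Hathaway, J.W. Davenport, and J.C. Bezdek (1989), Relational duals of the c-means algorithms, *Pattern Recognition* 22:205-212.

[13] T. Hofmann and J. Buhmann (1997), Pairwise data clustering by deterministic annealing, *IEEE Transactions on Pattern Analysis and Machine Intelligence* 19(1):1-14.

[14] R. Impagliazzo and R. Paturi (2001), On the complexity of k-SAT, *Journal of Computer and System Sciences* 62:367-375.

[15] M. Inaba, N. Katoh, and H. Imai (1994), Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering, *Proc. Symposium on Computational Geometry*.

[16] T. Kanungo, D.M. Mount, N.S. Netanyahu, C.D. Piatko, R. Silverman, and A.Y. Wu (2004), A local search approximation algorithm for k-means clustering, *Computational Geometry* 28:89-112.

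[17] A. Kumar, Y. Sabharwal, and S. Sen (2004), A simple linear time (1+ε)-approximation algorithm for k-means clustering in any dimensions, *Proc. FOCS*.

[18] J.-H. Lin and J.S. Vitter (1992), ε-approximations with minimum packing constraint violation, *Proc. STOC*.

[19] P. Manurangsi and P. Raghavendra (2017), A birthday repetition theorem and complexity of approximating dense CSPs, *Proc. ICALP*.

[20] S. Mittal and A.S. Schulz (2013), An FPTAS for optimizing a class of low-rank functions over a polytope, *Mathematical Programming* 141:103-120.

[21] P.M. Pardalos and S.A. Vavasis (1991), Quadratic programming with one negative eigenvalue is NP-hard, *Journal of Global Optimization* 1:15-22.

[22] M. Pătraşcu and R. Williams (2010), On the possibility of faster SAT algorithms, *Proc. SODA*.

[23] E. Pekalska and R.P.W. Duin (2005), *The Dissimilarity Representation for Pattern Recognition*, World Scientific.

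[24] G. Pisier (1981), Remarques sur un résultat non publié de B. Maurey, *Séminaire d'Analyse Fonctionnelle 1980-1981*, École Polytechnique.

[25] V. Roth, J. Laub, M. Kawanabe, and J.M. Buhmann (2003), Optimal cluster preserving embedding of nonmetric proximity data, *IEEE Transactions on Pattern Analysis and Machine Intelligence* 25(12):1540-1551.

[26] S.A. Vavasis (1990), Quadratic programming is in NP, *Information Processing Letters* 36:73-77.

[27] S.A. Vavasis (1992), Approximation algorithms for indefinite quadratic programming, *Mathematical Programming* 57:279-311.
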